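# FPG: A Polynomial-Time Fork Policy Gradient Theorem for Autoregressive Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove the **Fork Policy Gradient (FPG) Theorem** for autoregressive softmax policies with one logit vector per prefix. Branching at high-entropy tokens, and crediting only those tokens, learns *every* binary verifier. The time is polynomial in the response length $H$, the vocabulary size, the range of the initial logits and the inverse initial success rate, although there are exponentially many states.

The standard methods have no such guarantee. On a task with initial success rate $1/2$ and with bounded step sizes, REINFORCE and GRPO need $e^{\Omega(\sqrt H)}$ samples. Token-level policy gradient with a perfect critic needs $e^{\Omega(H)}$.

## 1 Introduction

Token-level policy gradients [1] and GRPO [2] are the standard ways to train a language model against a verifier. Mao, Dong and Dou [3] placed both in one family, the Generalized Policy Gradient (GPG), whose members cut a response into macro-actions. They proposed cutting at marker tokens, such as those of high entropy, and branching there. They hypothesized that methods built for autoregressive policies can outperform generic ones.

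Their theorem cannot decide this, because it gives the same expected gradient for every segmentation. We therefore ask about the whole training run: **can branching at entropy markers learn in polynomial time where both token-level policy gradient and GRPO cannot?**

We show that it can. An autoregressive state is the entire prefix, so two responses that differ once never meet again. What is learned late in a response becomes useful only after the earlier tokens have settled, even if those tokens have zero advantage. A perfect critic gives them almost no reason to settle. GRPO settles them through sampling noise, but the same noise keeps reopening them. The marker rule keeps the noise on until a token has settled and then turns it off.

Theorem 1 proves that this works for every verifier and every base model with bounded logits. Theorem 2 gives the lower bounds, and shows that removing either the marker rule or the noise destroys the guarantee.

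## 2 Preliminary

### 2.1 Autoregressive Policy

Fix a prompt and a vocabulary of $q\ge2$ tokens. A response is $\tau=(a_1,\dots,a_H)$, and a state $s$ is a prefix. A *verifier* is an arbitrary function $R(\tau)\in\{0,1\}$. The policy is

$$\pi_\theta(a\mid s)=e^{\theta_{s,a}}/Z_s,\qquad Z_s=\sum_a e^{\theta_{s,a}} .$$

We normalize $\sum_a\theta_{s,a}=0$, so that $Z_s\ge q$. All updates below preserve this normalization. The initial logits are otherwise arbitrary numbers in $[-B,B]$, for example those of a pretrained Transformer.

Let $V(s)$ be the probability that a completion of $s$ under the current policy is accepted. The objective is $J=V(\varnothing)$, and $J_0$ is its initial value.

### 2.2 GPG and GRPO

Cut a response into macro-actions $MA_1,\dots,MA_K$, and let $MS_T$ be the prefix before $MA_T$. The GPG estimator [3] is

$$\sum_{T=1}^K\Phi_T\,\nabla_\theta\log\pi_\theta(MA_T\mid MS_T).\tag{1}$$

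A *perfect critic* uses $\Phi_T=V(MS_{T+1})-V(MS_T)$, and $K=H$ is the token-level case. REINFORCE uses $K=1$ and $\Phi_1=R(\tau)$.

GRPO uses $K=1$ and standardizes the rewards within a group. We consider one on-policy step per group and no KL penalty, so clipping is inactive. In a group of two with different rewards, the advantages are $\pm1$.

## 3 Fork Policy Gradient Theorem

### 3.1 Marker-based Updates

Fix a threshold $\rho$ and a step size $\eta$. A prefix $s$ of length less than $H$ is a **marker** if its current Gini entropy satisfies

$$\gamma(s)=1-\sum_a\pi_\theta(a\mid s)^2>\rho .$$

A **comparison at $s$** draws two independent completions of $s$, with first tokens $a,b$ and rewards $R,R'$. It then sets

$$\theta_s\leftarrow\theta_s+\eta\,(R-R')(e_a-e_b).$$

This is the group-relative gradient step for the token following $s$. Write $\pi_a=\pi_\theta(a\mid s)$ and $Q_a=V(sa)$. For $a\ne b$, the vector $\theta_s$ moves by $\eta(e_a-e_b)$ with probability

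$$r_{ab}=2\pi_a\pi_b\,Q_a(1-Q_b).\tag{2}$$

The mean move is $2\eta g$, where $g_a=\pi_a(Q_a-V(s))=\partial V(s)/\partial\theta_{s,a}$.

**Algorithm 1 (marker beaming).** An episode generates one response from left to right. At each prefix, first make a comparison if the prefix is a marker. Then draw the next token afresh from the updated policy.

**Algorithm 2 (masked GRPO).** An episode draws two independent responses. If they first differ right after a marker $s$, update $\theta_s$ as above, using their tokens at that position and their rewards. Otherwise change nothing.

Algorithm 2 is GRPO with group size two and a token mask, and it needs no resets. For the analysis we generate its episode as a walk. At $s$, draw two completions, which serve as a comparison if $s$ is a marker. If their first tokens agree, discard the rest and move to that child. Otherwise stop.

An episode *visits* $s$ if this walk, or the response of Algorithm 1, reaches $s$. In both algorithms an episode makes at most $H$ comparisons.

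### 3.2 Derivation of the FPG Theorem

**Theorem 1.** *Let $R$ be any verifier, and let $0<\varepsilon\le J_0/2$ and $\delta,\eta\in(0,1)$. Put $\rho=\varepsilon/(2H)$ and $\ell=B+\log\frac{30}{\delta\eta^3}$, and suppose that*

$$\eta\le10^{-5}\Big(\frac{\varepsilon}{Hq\ell}\Big)^3 .$$

*Run either algorithm for $n=4Hj_0$ episodes, where*

$$j_0=\Big\lceil\frac{640\,Hq^3\ell^3}{\varepsilon^2\eta^2}\Big\rceil .$$

*With probability at least $1-\delta$, the final policy has $J\ge1-2\varepsilon$.*

The largest admissible step gives $n=O(H^8q^9\ell^9/\varepsilon^8)$, where $\ell$ is $B$ plus logarithmic terms. Nothing is assumed about the number or structure of the correct responses.

**Proof.** There are at most $N=Hn$ comparisons. The condition on $\eta$ gives

$$\eta^2N\le0.03\,\frac{\varepsilon}{\eta},\qquad 2j_0+1\le N\le\eta^{-3}\le e^\ell,\qquad \frac{\varepsilon}{16\eta}-\eta^2N\ge\ell .\tag{3}$$

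Call $s$ **undecided** if it is a marker, all its logits are at least $-\ell$, and $\varepsilon/2\le V(s)\le1-\varepsilon/2$. We use three key steps, proved below.

1. From any policy, $J$ falls $\varepsilon$ or more below its starting value within $N$ comparisons with probability at most $e^{-\ell}$.
2. Some logit falls below $-\ell$ during the run with probability at most $2Ne^{1-\ell}$.
3. From any policy, a given prefix is undecided initially and after each of the next $j_0$ episodes that visit it with probability at most $e^{-\ell}$.

A non-marker is never updated, so it stays a non-marker. Its most likely token has probability at least $\sum_a\pi_a^2\ge1-\rho$.

At the start of each episode, follow the most likely tokens from the root until reaching a marker or a complete response. Call the endpoint $s$ the *frontier*. It only moves deeper over time. The policy reaches it with probability at least $1-H\rho=1-\varepsilon/2$, so

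$$|J-V(s)|\le\varepsilon/2 .\tag{4}$$

Each episode visits the frontier with conditional probability at least $(1-\varepsilon/2)^2\ge1/2$. By Hoeffding's inequality, more than $n/4=Hj_0$ episodes do so, except with probability $e^{-n/8}\le e^{-\ell}$.

Exclude this event and those of Steps 1 and 2. Suppose that $J<1-\varepsilon$ at every episode boundary. We also have $J>J_0-\varepsilon\ge\varepsilon$. By (4), the frontier is never a complete response, whose value would be $0$ or $1$, and it is always undecided.

The frontier takes at most $H$ positions, so one of them receives more than $j_0$ visits while undecided. Apply Step 3 at the first boundary at which the frontier has each given depth. This bounds the probability of the event by $He^{-\ell}$.

Outside these events, $J\ge1-\varepsilon$ at some boundary. Applying Step 1 at the first such boundary gives $J\ge1-2\varepsilon$ at the end. The total failure probability is at most $(2eN+H+3)e^{-\ell}\le\delta$.

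**Step 1: the value does not fall.** Consider a comparison at $s$. Since $\sum_cg_c=0$, the move $\eta(e_a-e_b)$ changes $V(s)$ by exactly

$$\Delta V=\frac{g_a(e^\eta-1)+g_b(e^{-\eta}-1)}{1+\pi_a(e^\eta-1)+\pi_b(e^{-\eta}-1)} .$$

The denominator lies in $[e^{-\eta},e^\eta]$, and $\eta\le1/4$. With $\|g\|\le1$ denoting the Euclidean norm,

$$|\Delta V-\eta(g_a-g_b)|\le8\eta^2\|g\|,\qquad|\Delta V|\le4\eta\|g\| .$$

The mean move is $2\eta g$, so $\mathbb E\,\Delta V\ge2\eta\|g\|^2-8\eta^2\|g\|$.

We have $\Delta J=w\,\Delta V$, where $w\le1$ is the probability that the current policy reaches $s$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$\mathbb E\,e^{-\Delta J/(16\eta)}\le1+w\Big(\frac{\eta\|g\|}{2}-\frac{\|g\|^2}{16}\Big)\le1+\eta^2 .$$

Let $J^{(i)}$ be the value after $i$ comparisons. Then $\exp(-J^{(i)}/(16\eta)-i\eta^2)$ is a supermartingale. The maximal inequality bounds the probability in question by $\exp(\eta^2N-\varepsilon/(16\eta))$, which is at most $e^{-\ell}$ by (3).

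**Step 2: the logits stay bounded.** A logit decreases only when its token begins a completion in a comparison, and then by $\eta\le1$. Since $Z_s\ge q$, the tokens with logit at most $1-\ell$ have total probability at most $e^{1-\ell}$. A union bound over the $2N$ completions proves the claim.

**Step 3: no prefix stays undecided.** The children of $s$ learn while $s$ does, at speeds that depend on $\theta_s$. Their changing values could conceivably keep pushing $s$ back toward high entropy. We rule this out with a measure that is invariant whatever those values are.

*Reduction to one prefix.* The logits in the subtree of $sa$ change only in episodes that visit $sa$. The law of that change depends only on the logits in that subtree. Comparisons at $s$ read the subtree but do not alter it.

We may therefore generate in advance, for each $a$, the sequence of states of the subtree after $0,1,2,\dots$ visits, independently of the randomness used at $s$. Condition on these sequences. Let $Q_a(j)$ be the value of $sa$ after $j$ visits, and set $Q_a(j)=Q_a(0)$ for $j<0$.

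Let $m_a$ count the visits to $sa$. Then $x=(\theta_s,m)$, observed after each episode that visits $s$, is a Markov chain on a lattice. Whether $s$ is undecided is a function of $x$. The chain is built from three kinds of translation:

- $\theta_s\mapsto\theta_s+\eta(e_a-e_b)$, with probability (2) evaluated at $Q_a(m_a)$ and $Q_b(m_b)$;
- $m\mapsto m+e_c$, with a probability that depends only on $\theta_s$;
- the identity.

For Algorithm 1, a visit applies a comparison kernel and then a kernel that increments $m_c$ with probability $\pi_c$. The comparison kernel stays put with probability at least $1-2V(1-V)\ge1/2$, where $V=V(s)$.

For Algorithm 2, a visit applies a single kernel, which increments $m_c$ with probability $\pi_c^2$. We replace it by its lazy version, which stays put with probability $1/2$ and otherwise takes a step. This can only increase the probability of remaining undecided for $j_0$ steps.

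*An invariant measure.* Put $\mu(x)=Z_s^2$. By (2),

$$\mu(x)\,r_{ab}(x)=2e^{\theta_{s,a}+\theta_{s,b}}\,Q_a(m_a)\big(1-Q_b(m_b)\big).$$

The move $\eta(e_a-e_b)$ leaves the right-hand side unchanged. Similarly, incrementing $m_c$ changes neither $\mu$ nor the probability of that increment. So in each kernel above, every translation $\xi$, with probability $r_\xi(x)$, satisfies

$$\mu(x-\xi)\,r_\xi(x-\xi)=\mu(x)\,r_\xi(x).\tag{5}$$

Suppose a finitely supported measure has density $f$ with respect to $\mu$. By (5), applying the kernel gives the density

$$f'(x)=\sum_\xi r_\xi(x)f(x-\xi).$$

This is an average. Expand its variance over pairs of translations, and keep only the pairs that contain the identity, whose probability is $r_0$:

$$f'(x)^2\le\sum_\xi r_\xi(x)f(x-\xi)^2-r_0(x)\sum_{\xi\ne0}r_\xi(x)\big(f(x-\xi)-f(x)\big)^2 .$$

Sum against $\mu$ and use (5) again. With $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$,

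$$\|f'\|_\mu^2\le\|f\|_\mu^2-\sum_{\xi\ne0}\sum_xr_0(x)\mu(x)r_\xi(x)\big(f(x-\xi)-f(x)\big)^2 .\tag{6}$$

In particular, none of the kernels increases the norm.

*Strict decay.* Let $f$ be supported on undecided states, and consider the kernel that moves $\theta_s$. It has $r_0\ge1/2$.

Undecided logits lie in $[-\ell,(q-1)\ell]$. On a line in direction $\xi=\eta(e_a-e_b)$, the support of $f$ therefore lies within at most $M=2q\ell/\eta$ consecutive points. Any such sequence $u$ satisfies $\sum_iu_i^2\le M^2\sum_i(u_i-u_{i-1})^2$, by Cauchy–Schwarz. The weight $\mu r_\xi$ is constant on the line by (5). Hence (6) gives

$$\|f'\|_\mu^2\le\Big(1-\frac{r_*}{2M^2}\Big)\|f\|_\mu^2,\tag{7}$$

where $r_*$ is any lower bound on the probability that $\theta_s$ moves from an undecided state.

To find $r_*$, let $X^+$ and $X^-$ be the first tokens of independent completions conditioned on success and on failure. Put $D=\mathbb P(X^+\ne X^-)$. Then $\sum_{a\ne b}r_{ab}=2V(1-V)D$.

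Two independent copies of $X^+$ differ with probability at most $2D$, as one sees by comparing each with $X^-$. The same holds with the signs exchanged. Since $\pi$ is a mixture of the two laws, $\gamma(s)\le2D$. Therefore

$$\sum_{a\ne b}r_{ab}\ge V(1-V)\,\gamma(s)\ge\frac{\varepsilon^2}{8H}.$$

Allowing for laziness, we take $r_*=\varepsilon^2/(16H)$.

*Survival probability.* Kill the chain when it is not undecided at the end of a step. Killing only decreases the norm, and the initial squared norm is at most $q^{-2}$.

After $j_0$ steps, at most $(2j_0+1)^{2q}\le e^{2q\ell}$ states are reachable. Each undecided state has $\mu\le q^2e^{2q\ell}$. Cauchy–Schwarz and (7) now give

$$\mathbb P(\text{survival})^2\le e^{4q\ell}\exp\Big(-\frac{j_0\,\varepsilon^2\eta^2}{128\,Hq^2\ell^2}\Big)\le e^{-q\ell}\le e^{-2\ell}.$$

This bound holds for every choice of the subtree sequences, so it holds unconditionally. This proves Step 3 and the theorem. ∎

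### 3.3 Relation with Existing Methods

Take the vocabulary $\{0,1\}$, the uniform initial policy, and

$$R(\tau)=\mathbf 1\{a_H=h(a_1,\dots,a_{H-1})\},\tag{8}$$

where $h$ is any Boolean function. The model may write anything, provided that its last token is consistent with what it wrote. Here $J_0=1/2$, and Theorem 1 gives success rate $0.99$ in $\mathrm{poly}(H)$ episodes.

Fix a step bound $\Gamma\ge1$. We compare four families of methods, with group sizes fixed in advance.

**(a) Sequence-level policy gradient.** Each round draws a group of independent responses and adds $\sum_i\alpha_i\nabla\log\pi_\theta(\tau_i)$ to $\theta$. The weights are arbitrary functions of the rewards seen so far, including the current ones, and of independent randomness. They satisfy $\sum_i|\alpha_i|\le\Gamma$ in each round. This covers REINFORCE and GRPO, averaged over groups of any size, with any step-size schedule bounded by $\Gamma$.

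**(b) Beaming without the marker rule.** This is Algorithm 1 with a comparison at every prefix and $\eta\le\Gamma$.

**(c) GPG with a perfect critic.** Each round averages (1) over a group of independent responses and takes a step of size at most $\Gamma$. Any token mask is allowed, and so is any segmentation whose last macro-action has at most $H/2$ tokens. This includes $K=H$.

**(d) Beaming without noise.** This is Algorithm 1 with each comparison replaced by its mean move, with any $\rho$ and with $\eta\le\Gamma$.

The *main responses* are all the responses in (a) and (c), and the one response per episode in (b) and (d).

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Put*

$$\Lambda=e^{-c_0\Gamma}\sqrt H\ \text{ for (a) and (b)},\qquad\Lambda=e^{-c_0\Gamma}H\ \text{ for (c) and (d)},$$

*and suppose that $\Lambda\ge1$. On the verifier (8), with probability at least $1-e^{-\Lambda}$, we have $J\le\frac12+e^{-\Lambda}$ for as long as at most $e^\Lambda$ main responses have been drawn.*

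The bounds remain superpolynomial up to $\Gamma=(\log H)/(4c_0)$. For (a), this range is optimal up to the constant. A single REINFORCE step of size $\log(H/\varepsilon)$ on the first correct response gives that response probability at least $1-\varepsilon$.

### 3.4 Derivation of the Lower Bounds

In this section, $c$ and $C$ are positive numbers that depend only on $\Gamma$ and lie between $e^{-O(\Gamma)}$ and $e^{O(\Gamma)}$. They may change from line to line. Taking $c_0$ large makes $H$ large, because $\Lambda\ge1$.

Write $z_s=\theta_{s,1}-\theta_{s,0}$ and $\sigma(z)=1/(1+e^{-z})$, and put

$$k(z)=\sigma(z)\sigma(-z)=\frac1{2+2\cosh z}=\frac1{4\cosh^2(z/2)} .$$

Let $n\le e^\Lambda$ be the number of main responses, and let $d=\lfloor H/2\rfloor$. A **collision** occurs when two main responses share their first $d$ tokens.

**Step 1: nothing is learned before a collision.** Before a collision, every prefix of length at least $d$ has been updated at most once, so it has $|z|\le2\Gamma$. Each subtree rooted at depth $d$ contains at most one updated prefix of length $H-1$. All other prefixes of length $H-1$ have value $1/2$. Hence

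$$\big|V(s)-\tfrac12\big|\le\zeta:=\sigma(2\Gamma)^{H-1-d}\le e^{-cH}\qquad\text{whenever }|s|\le d.\tag{9}$$

For large $c_0$ we have $\zeta\le e^{-\Lambda}$. It remains to bound the probability of a collision by $e^{-\Lambda}$.

**Step 2: methods (c) and (d).** In a round of (c) without a collision, every response enters an untouched subtree at depth $d$. Its prefixes of lengths $d,\dots,H-1$ have value exactly $1/2$. A macro-action containing one of the first $d$ tokens is not the last one. By (9), its advantage is at most $2\zeta$ in absolute value.

So each $z_s$ with $|s|<d$ changes by at most $4\Gamma\zeta$ per round. The same bound holds in (d), because there $|Q_1-Q_0|\le2\zeta$.

For large $c_0$ we have $4\Gamma n\zeta\le1$. Up to the first collision, each of the first $d$ tokens therefore has conditional probability at most $\sigma(1)<3/4$. A collision has probability at most $n^2(3/4)^d\le e^{-\Lambda}$.

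**Step 3: reducing (a) and (b) to a splitting process.** Keep only the first $d$ levels, and replace the rewards used to update them by independent fair coins.

In (a), this does not change the law up to the first collision, since a response entering an untouched subtree has a fair reward. In (b), at most $Hn$ completions start in these levels. By (9), the two processes can be coupled up to the first collision with failure probability at most $Hn\zeta$.

In (a), also condition on the coins and the auxiliary randomness, which fixes all $\alpha_i$. Give main response $i$ the weight $\beta_i=4\alpha_i^2$ in (a), and $\beta_i=4\eta^2$ in (b). In (b), each episode counts as a round.

Each prefix now receives a set $I$ of main responses. It splits $I$ into $I_0,I_1$ according to their next tokens $y_i$, using randomness independent of the earlier levels. Let $W=W(I)=\sum_{i\in I}\beta_i$. Let $b_j\le4\Gamma^2$ be the weight arriving in round $j$, and let $z_j$ be the logit difference at this prefix after that round.

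Given $I$, the sequence $z_j$ is a martingale with

$$z_0=0,\qquad|z_j-z_{j-1}|\le2\Gamma,\qquad\operatorname{Var}(z_j\mid\text{past})=b_j\,k(z_{j-1}).\tag{10}$$

Indeed, in (a) the increment is $2\sum_i\alpha_i(y_i-\sigma(z_{j-1}))$, summed over the arrivals of round $j$. In (b) it is $\pm2\eta$, each with probability $k(z_{j-1})/2$, and zero otherwise.

The tokens of round $j$ are drawn using $z_{j-1}$ or $z_j$. Given the earlier rounds, each token therefore takes either value with probability at least $c\,k(z_{j-1})$. It takes the value favoured by $z_{j-1}$ with probability at least $c$.

**Step 4: noise keeps splitting the responses.** We claim that there is $W_0=e^{O(\Gamma)}$ such that

$$\mathbb P(y_i\ne y_{i'})\ge\frac c{1+W}\qquad\text{for distinct }i,i'\in I,\tag{11}$$

$$\mathbb E\big[W(I_0)^2+W(I_1)^2\big]\le\Big(1-\frac c{\log W}\Big)W^2\qquad\text{if }W\ge W_0.\tag{12}$$

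Over a distance $2\Gamma$, the second derivatives of $\cosh z$ and $\cosh(z/2)$ change by a factor of at most $e^{2\Gamma}$. Taylor's formula and (10) give

$$\mathbb E[\cosh z_j-\cosh z_{j-1}\mid\text{past}]\le Cb_j,\tag{13}$$

$$\mathbb E\big[\cosh\tfrac{z_j}2-\cosh\tfrac{z_{j-1}}2\;\big|\;\text{past}\big]\ge c\,b_j\,e^{-|z_{j-1}|/2}.\tag{14}$$

By (13) and Jensen's inequality, $\mathbb E\,k(z_j)\ge c/(1+W)$ for all $j$. Tokens in the same round are conditionally independent. Conditioning on the earlier of the two tokens therefore proves (11).

For (12), fix a round $j$ with $b_1+\dots+b_j\le W/2$. Condition on the history through that round, and suppose that $\cosh z_j\le\vartheta W$, where $\vartheta\le1$ is chosen below. Independently pick a later round $j'$ with probability proportional to $b_{j'}$, and put $Y=z_{j'-1}$.

By (13), the conditional mean of $\cosh z$ is at most $CW$ at all later times. Sum (14) over the later rounds, whose weight is at least $W/2$, and use $\cosh^2(z/2)\le\cosh z$. This gives

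$$cW\,\mathbb E\,e^{-|Y|/2}\le\sqrt{CW}.$$

By Jensen's inequality, $\mathbb E|Y|\ge\log(W/C_1)$ for some $C_1$ with $1\le C_1\le e^{O(\Gamma)}$.

Choose $\vartheta=1/(2e^2C_1)$. Since $|z_j|\le\log(2\vartheta W)$, we get $\mathbb E|Y|\ge|z_j|+2$. But $\mathbb EY=z_j$, so the positive and negative parts of $Y$ both have mean at least $1$.

For $u\ge0$ we have $Y^+\le u\mathbf 1\{Y>0\}+e^{Y-u}$. Also $\mathbb Ee^Y\le2CW$. Taking $u=\log(4CW)$ gives $\mathbb P(Y>0)\ge c/\log W$. The same argument applies to $\mathbb P(Y<0)$. So for a response $i$ of round $j$, whichever token it chose,

$$\sum_{i'\text{ in later rounds}}\beta_{i'}\,\mathbb P(y_{i'}\ne y_i\mid\text{history})\ge\frac{cW}{\log W}.$$

Now take the rounds with $b_1+\dots+b_j\le\vartheta'W$, for a sufficiently small $\vartheta'=e^{-O(\Gamma)}$. When $W\ge W_0$, (13) and Markov's inequality show that each of them satisfies $\cosh z_j\le\vartheta W$ with probability at least $1/2$. Their total weight is at least $\vartheta'W-4\Gamma^2\ge\vartheta'W/2$.

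Multiplying the last display by $\beta_i$ and summing over these rounds yields $\mathbb E[W(I_0)W(I_1)]\ge cW^2/\log W$. This proves (12).

**Step 5: collisions are unlikely.** The root has weight at most $Cn$. Let $U_t$ be the sum of $W^2$ over the prefixes of length $t$ whose weight is at least $W_0$. Weights only decrease down the tree, so (12) gives

$$\mathbb EU_{t+1}\le\Big(1-\frac{c}{\log(Cn)}\Big)\mathbb EU_t .$$

Except with probability $Cn^2e^{-cH/\log(Cn)}$, all prefixes of length $\lfloor d/2\rfloor$ therefore have weight below $W_0$. From there, (11) separates any given pair of responses with conditional probability at least $c$ at each level.

Including the coupling error, a collision has probability at most

$$Cn^2e^{-cH/\log(Cn)}+n^2e^{-cH}+Hn\zeta .$$

Finally, $H=e^{2c_0\Gamma}\Lambda^2$ and $\log(Cn)\le(1+\log C)\Lambda$. For a large enough absolute constant $c_0$, the sum is at most $e^{-\Lambda}$. ∎

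## 4 Practical Implementation of the FPG Theorem

### 4.1 Cost and Marker Choice

Both algorithms can be run on a frozen Transformer with a table of logit offsets indexed by prefix. At most $Hn$ offset vectors are ever nonzero. An episode uses at most $2H$ verifier calls in Algorithm 1, and two in Algorithm 2.

Shannon entropy can replace Gini entropy in the marker rule. It is at least $1-\max_a\pi_a$ and at most $2\sqrt{q\gamma}$. So non-markers still have a token of probability at least $1-\rho$, while markers have $\gamma\ge\rho^2/(4q)$. Only $r_*$, and with it the polynomials in Theorem 1, changes.

### 4.2 Scope

The theorems concern one prompt and separate logits for each prefix. They do not cover shared Transformer weights or generalization across prompts. They compare gradient methods with bounded steps, and are not bounds on query complexity: rejection sampling finds a correct response in $1/J_0$ expected draws.

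Our algorithms credit only the token after a marker, whereas (1) credits the whole macro-action. We have not optimized the exponents in Theorem 1, and we do not know whether $\sqrt H$ is the right exponent for GRPO. We also leave open GRPO with an entropy mask alone. There one advantage updates both a prefix and its descendants, so the reduction to one prefix in Section 3.2 fails.

## 5 Related Work

### 5.1 Policy Gradient in Reinforcement Learning

Global guarantees for tabular softmax policy gradient are asymptotic, or depend on the number of states and on instance constants [4, 5, 6]. Tabular natural policy gradient has a state-free iteration bound when given values at every state [4]. Li et al. [7] proved a superexponential lower bound for exact gradients on a specially built discounted MDP. Theorem 2 concerns sampled updates on a task where half of all responses are correct.

It is known that estimators with equal means can behave differently [8], and that exact gradient descent can escape saddle points exponentially more slowly than its perturbed version [9].

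Our proof of Theorem 1 adapts three established ideas. These are volume preservation in learning dynamics [10], the pre-drawn reward sequences of bandit theory [11], and the $L^2$ method for nonreversible processes [12, 13].

### 5.2 Policy Gradient in LLM Optimization

Mousavi-Hosseini and Erdogdu [14] prove polynomial guarantees for linear autoregressive models. They treat generalization across prompts, under a margin condition and with a unique correct response. Their exponential barrier comes from a small initial success rate. Ours comes from having many correct responses.

Rad et al. [15] interpret the sampling noise of GRPO as genetic drift. The idea of updating only high-entropy tokens is due to Wang et al. [16], who support it experimentally.

### 5.3 Agentic Policy Optimization

Branching from intermediate prefixes is used in VinePPO [17], and entropy-guided branching in ARPO [18] and GPG [3]. Recent theory, such as EPIG-Tree [19], places branches so as to reduce the variance of a gradient estimate. Case (d) of Theorem 2 shows a limit of that criterion: removing the noise from the comparisons can make learning exponentially slower.

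### 5.4 Our Contribution

To our knowledge, Theorem 1 is the first guarantee for a small-step, on-policy softmax gradient method that is polynomial in the response length for every verifier. Together with Theorem 2, it separates entropy-marker beaming superpolynomially from both special cases of GPG.

## 6 Conclusion

For autoregressive policies with separate logits at each prefix, the hypothesis of Mao, Dong and Dou holds for marker-only credit. Comparing continuations at entropy markers learns every verifier in polynomial time, given an inverse-polynomial initial success rate. GRPO and token-level policy gradient with a perfect critic do not. The guarantee depends both on sampling noise and on switching that noise off once a token has settled.
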